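# Linear recovery on real ellipsoids from information with random errors is optimal in rank two, but not always in rank three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a linear operator on the unit ball of a Hilbert space from linear information with random errors. The errors have mean zero and satisfy given bounds on second moments, and their law is otherwise unknown. In real spaces we prove that linear methods are exactly optimal in the mean square if the operator has rank at most two, or if the problem splits into finitely many such blocks. No commutation between the operator, the information and the error bounds is required. The number two is sharp: for a certain operator of rank three a nonlinear method beats all affine methods, even when only the variance of each measurement is bounded. In complex spaces linear methods are optimal up to rank three, and higher ranks are left open. The results are applied to recovery from random functions and to the linear model with an ellipsoidal constraint.

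**Keywords:** optimal recovery, random errors, linear methods, minimax estimation

**MSC:** 41A65, 62C20, 62J05

## 1. Introduction

Errors in the data of a recovery problem may be modelled as deterministic or as random. For deterministic errors bounded in a Hilbert norm, Melkman and Micchelli [9] showed that linear methods recover operators between Hilbert spaces as well as arbitrary methods do. For Gaussian errors such an exact statement is false. There, linear methods are known to be optimal asymptotically [13], or up to constant or logarithmic factors [2, 3, 5, 11, 14].

Exact optimality returns when only the means and variances of the errors are restricted. Krivosheev [6] proved this for diagonal operators and finitely many measurements. Osipenko [10] proved it for multiplication operators and information given by random functions; see also [8]. In [6] and [10] the class, the operator and the error bounds are diagonal in the same coordinates. This leaves the question whether exact optimality is a general property of Hilbert spaces, as it is in [9]. In statistical terms, is the linear minimax estimator of Kuks and Olman [7] minimax among all estimators?

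We show that in real spaces the answer is yes up to rank two (Theorem 1) and, in general, no in rank three (Theorem 2). Sections 4 and 5 transfer both statements to the settings of [10] and [7]. The counterexample uses compactness and gives no numerical value for the gain of the nonlinear method.

Two tools are borrowed. The duality between minimax and Bayes linear methods is classical [5, 12], and the passage to a hardest subproblem of small dimension follows Donoho's treatment of functionals [2]. The main work is to decide when a random point on the boundary of an ellipsoid has an unbiased observation with prescribed conditional covariance and linear regression. For errors independent of the signal, linearity of regression is studied in [1].

## 2. General setting

Let $\mathcal X,\mathcal Y,\mathcal Z$ be separable Hilbert spaces over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $W$ be the closed unit ball of $\mathcal X$. Let $I\colon\mathcal X\to\mathcal Y$ and $\Lambda\colon\mathcal X\to\mathcal Z$ be bounded linear operators. We write $\mathbb M$ for expectation, $\mathbb D$ for variance and $\mathbf 1$ for the identity. For a real symmetric matrix $Q$ we put $Q(v)=v^TQv$.

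Fix a family $\mathcal A$ of bounded linear operators from $\mathcal Y$ into Hilbert spaces. A random element $\xi$ of $\mathcal Y$ with $\mathbb M\|\xi\|^2<\infty$ is an *admissible error* if
$$\mathbb M\xi=0,\qquad \mathbb M\|A\xi\|^2\le1\quad(A\in\mathcal A).$$
The conditions $\mathbb D\xi_j\le\delta^2$ on the coordinates are of this form. So is the condition $\operatorname{Cov}\xi\le C$ with a positive definite matrix $C$.

A method is a Borel map $\varphi\colon\mathcal Y\to\mathcal Z$. Its error is
$$e(\varphi)=\sup_{x\in W,\ \xi\text{ admissible}}\bigl(\mathbb M\|\Lambda x-\varphi(Ix+\xi)\|^2\bigr)^{1/2}.$$
Let $E$ be the infimum of $e(\varphi)$ over all methods and $E_{\rm lin}$ the infimum over bounded linear ones. Since $W=-W$, adding a constant to a linear method cannot reduce its error, so $E_{\rm lin}$ is also the infimum over affine methods. We say that *linear methods are optimal* if $E=E_{\rm lin}$.

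The problem is a *sum of blocks* if the following hold:

- the three spaces are finite orthogonal sums of subspaces $\mathcal X_b,\mathcal Y_b,\mathcal Z_b$;
- $I\mathcal X_b\subset\mathcal Y_b$ and $\Lambda\mathcal X_b\subset\mathcal Z_b$ for every $b$;
- each $A\in\mathcal A$ vanishes on all the $\mathcal Y_b$ except at most one.

Let $r_b$ be the rank of $\Lambda$ on $\mathcal X_b$. Every problem is a sum of one block. The finite problems from which the lower bound in [10] is derived have $r_b=1$.

Suppose that all $r_b$ are finite. Denote by $R$ the value of the extremal problem
$$\sum_j\frac{c_j}{1+c_j}\|\Lambda u_j\|^2\to\sup,\qquad \sum_j\|u_j\|^2\le1,\qquad \sum_jc_j\|AIu_j\|^2\le1\quad(A\in\mathcal A),\tag{1}$$
where $c_j\ge0$ and the system $(u_j)$ consists of $r_b$ vectors from each $\mathcal X_b$.

**Theorem 1.** *If all $r_b$ are finite, then $E_{\rm lin}^2=R$. If $\mathbb K=\mathbb R$ and all $r_b\le2$, or $\mathbb K=\mathbb C$ and all $r_b\le3$, then*
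$$E^2=E^2_{\rm lin}=R.$$

We use Fan's minimax theorem [4] in the following form. If $f(h,s)$ is convex and lower semicontinuous in $h$ on a compact convex set, and concave in $s$ on a convex set, then $\min_h\sup_sf=\sup_s\min_hf$. We also need a construction in the plane.

**Lemma 1.** *Let $S,C,Q$ be real symmetric matrices of order $n\le2$, with $S$ and $C$ positive definite. There are random vectors $U,V$ in $\mathbb R^n$, taking finitely many values, such that $\mathbb MU=0$, $\mathbb MUU^T=S$, $Q(U)=\operatorname{tr}QS$ and*
$$\mathbb M(V\mid U)=U,\qquad\operatorname{Cov}(V\mid U)=C,\qquad \mathbb M(U\mid V)=S(S+C)^{-1}V.$$

*Proof.* The statement is invariant under linear changes of coordinates. Choose coordinates in which $C$ and $Q$ are both diagonal, and rescale them so that $S_{ii}=1$. Let $U\in\{-1,1\}^n$ have a law invariant under $U\mapsto-U$, with $\mathbb MU_1U_2=S_{12}$ if $n=2$. This is possible because $|S_{12}|<1$. Then $Q(U)=\operatorname{tr}QS$.

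Let $\varepsilon_i$ be random signs, independent of each other and of $U$, with $\mathbb M\varepsilon_i=(1+C_{ii})^{-1/2}$. Put
$$V_i=(1+C_{ii})^{1/2}\varepsilon_iU_i.$$
Then $\mathbb M(V\mid U)=U$ and $\operatorname{Cov}(V\mid U)=C$.

The law of $(U,V)$ is symmetric, so $\mathbb M(U\mid V)$ is an odd function of $V$. As $n\le2$, the values of $V$ are, up to sign, $n$ linearly independent vectors. Every odd function on such a set is linear. Thus $\mathbb M(U\mid V)=KV$ for some matrix $K$, and $S=\mathbb MUV^T=K\,\mathbb MVV^T=K(S+C)$. ∎

*Proof of Theorem 1.* **1. The lower bound.** Take any finite system $(u_j,c_j)$ satisfying the constraints in (1), and discard the terms with $c_j=0$. With independent symmetric signs $\varepsilon_j$, the error $\sum_j\varepsilon_j\sqrt{c_j}\,Iu_j$ is admissible. Hence every linear method $H$ satisfies
$$e^2(H)\ge\|\Lambda-HI\|^2+\sum_jc_j\|HIu_j\|^2\ge\sum_j\bigl(\|\Lambda u_j-HIu_j\|^2+c_j\|HIu_j\|^2\bigr).$$
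Minimizing each term over the vector $HIu_j$ gives
$$E_{\rm lin}^2\ge\sum_j\frac{c_j}{1+c_j}\|\Lambda u_j\|^2.\tag{2}$$

Now suppose that each block contributes at most two vectors, or at most three if $\mathbb K=\mathbb C$. If a complex block contributes $u_1,u_2,u_3$, multiply $u_1$ and $u_2$ by numbers of modulus one so that
$$\operatorname{Re}\langle u_1,u_3\rangle=\operatorname{Re}\langle u_2,u_3\rangle=0.$$
This changes nothing in (1). In both cases the system now falls into groups of at most two vectors, with $\operatorname{Re}\langle u_i,u_j\rangle=0$ for vectors from different groups.

Apply Lemma 1 to each group, independently, with $S=\mathbf 1$, $C=\operatorname{diag}(c_j)$ and $Q=(\operatorname{Re}\langle u_i,u_j\rangle)$. Collect the resulting coordinates into vectors $U,V$ and put
$$x=\sum_jU_ju_j,\qquad \xi=\sum_j(V_j-U_j)Iu_j.$$
Then $\|x\|^2=\sum_j\|u_j\|^2\le1$ for every value of $U$. Given $U$, the error $\xi$ has mean zero and $\mathbb M(\|A\xi\|^2\mid U)=\sum_jc_j\|AIu_j\|^2$, so it is admissible.

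The observation $Ix+\xi=\sum_jV_jIu_j$ is a function of $V$, and $\mathbb M(U_j\mid V)=V_j/(1+c_j)$. The variables $U_j-V_j/(1+c_j)$ are uncorrelated and have variances $c_j/(1+c_j)$. Therefore every method satisfies
$$e^2(\varphi)\ge\mathbb M\|\Lambda x-\mathbb M(\Lambda x\mid V)\|^2=\sum_j\frac{c_j}{1+c_j}\|\Lambda u_j\|^2.\tag{3}$$
So $E^2\ge R$ under the stated restrictions on the ranks.

**2. The upper bound.** It remains to prove $E_{\rm lin}^2\le R$ for arbitrary finite ranks. We may take $\mathcal Z_b=\Lambda\mathcal X_b$. Fix $\eta>0$ and $L>0$, and put
$$f(H;S,C)=\operatorname{tr}(\Lambda-HI)S(\Lambda-HI)^*+\operatorname{tr}H(C+\eta\mathbf 1)H^*.$$
Here $H$ is block diagonal, $S\ge0$ has trace at most one, and $C$ is the covariance operator of an admissible error. The pairs $(S,C)$ form a convex set, and $\sup_{S,C}f\ge e^2(H)$.

Since $f(0;S,C)\le\|\Lambda\|^2$, it suffices to minimize over the Hilbert–Schmidt ball $\eta\|H\|_{HS}^2\le\|\Lambda\|^2$. This ball is weakly compact, so the minimax theorem gives $S$ and $C$ with
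$$\min_Hf(H;S,C)\ge E^2_{\rm lin}-\eta.\tag{4}$$
Only the diagonal blocks of $S$ and $C$ enter $f$, and the minimum is a sum over the blocks.

Consider one block and omit its index. Put
$$D=C+\eta\mathbf 1,\qquad F=\Lambda S^{1/2},\qquad T=S^{1/2}I^*D^{-1}IS^{1/2}.$$
Completing the square shows that the minimum for this block is $\operatorname{tr}F(\mathbf 1+T)^{-1}F^*$. The range $\mathcal L$ of $(\mathbf 1+T)^{-1}F^*$ has dimension at most $r$. Choose an orthonormal basis $(e_j)$ of $\mathcal L$ with $\langle Te_i,e_j\rangle=\tau_j\delta_{ij}$. For every $z$,
$$\langle(\mathbf 1+T)^{-1}F^*z,F^*z\rangle=\max_v\bigl(2\operatorname{Re}\langle F^*z,v\rangle-\langle(\mathbf 1+T)v,v\rangle\bigr)=\sum_j\frac{|\langle z,Fe_j\rangle|^2}{1+\tau_j},$$
because the maximum is attained in $\mathcal L$. Put $u_j=S^{1/2}e_j$. Then $\sum_j\|u_j\|^2\le\operatorname{tr}S$, and the minimum for the block equals
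$$\sum_j\frac{\|\Lambda u_j\|^2}{1+\tau_j}.$$

Let $c_j=\min\{1/\tau_j,L\}$, where $1/0=\infty$. Then
$$\frac{c_j}{1+c_j}\ge\frac1{1+\tau_j}-\frac1{1+L}.$$
The vectors $f_j=\sqrt{c_j}\,D^{-1/2}Iu_j$ are orthogonal and have norm at most one. Also $\|D^{1/2}-C^{1/2}\|\le\sqrt\eta$ and $\|AC^{1/2}\|_{HS}\le1$. Hence
$$\Bigl(\sum_jc_j\|AIu_j\|^2\Bigr)^{1/2}=\Bigl(\sum_j\|AD^{1/2}f_j\|^2\Bigr)^{1/2}\le1+\|A\|\sqrt{r\eta}.$$

Collect these systems over all blocks, adding zero vectors where necessary. Let $\eta\to0$ along a sequence for which all $c_j$ converge and all $u_j$ converge weakly. By weak lower semicontinuity, the limit satisfies the constraints in (1). The vectors $\Lambda u_j$ converge in norm, since $\Lambda$ has finite rank. Thus (4) gives
$$R\ge E^2_{\rm lin}-\frac{\|\Lambda\|^2}{1+L}.$$
Letting $L\to\infty$ completes the proof. ∎

By (2), allowing more vectors in (1) does not change $R$. The restriction on the rank can be traded for a restriction on the number of error bounds.

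**Corollary 1.** *Suppose that $\mathcal A$ consists of one operator if $\mathbb K=\mathbb R$, or of at most two if $\mathbb K=\mathbb C$. Then linear methods are optimal for every compact $\Lambda$.*

*Proof.* Let $\Lambda$ have finite rank, and take a feasible system in (1) with all $u_j\ne0$. Replacing $u_j$ by $\sqrt{t_j}\,u_j$ gives a bounded linear program in $t_j\ge0$ with $1+|\mathcal A|$ constraints. It has a solution with at most $1+|\mathcal A|$ nonzero coordinates, and (3) applies to the corresponding system. So $E^2\ge R$. The compact case follows, because replacing $\Lambda$ by $\Lambda'$ changes the error of any method by at most $\|\Lambda-\Lambda'\|$. ∎

## 3. Recovery of operators of rank three

In this section all spaces are real.

**Theorem 2.** *There are problems of each of the following two kinds, with $I=\mathbf 1$ and $\Lambda$ of rank three, for which $E<E_{\rm lin}$.*

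*(a) The class is $\{x\in\mathbb R^n:\sum_j\nu_jx_j^2\le1\}$ with all $\nu_j>0$, and the error bounds are $\mathbb D\xi_j\le1$, $j=1,\dots,n$.*

*(b) The class is an ellipsoid in $\mathbb R^3$ centred at zero, and the error bound is $\operatorname{Cov}\xi\le C$ with $C$ positive definite.*

We first show that Lemma 1 has no analogue in dimension three. Call square integrable random vectors $(U,\widehat U)$ a *$(K,\Gamma)$-pair* if
$$\mathbb M(\widehat U\mid U)=KU,\qquad\operatorname{Cov}(\widehat U\mid U)=\Gamma,\qquad\mathbb M(U\mid\widehat U)=\widehat U.\tag{5}$$
In Lemma 1 such a pair is $(U,KV)$, with $\Gamma=KCK^T$.

Let $\Omega$ be the closed convex hull of the support of $U$. The third relation in (5) gives $\widehat U\in\Omega$ almost surely. The first relation then gives
$$K\Omega\subset\Omega.\tag{6}$$

Put
$$S_0=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad K_\varepsilon=S_0(S_0+\varepsilon\mathbf 1)^{-1}.$$

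**Lemma 2.** *For all sufficiently small $\varepsilon>0$ there is no $(K_\varepsilon,\varepsilon K_\varepsilon^2)$-pair in $\mathbb R^2$ in which the first coordinate of $U$ takes only the values $-1/2$ and $2$.*

*Proof.* Suppose that such pairs exist for a sequence $\varepsilon\to0$. Write points of the plane as $z=(a,b)$.

By (6), for $z\in\Omega$ the first coordinates of both $z$ and $K_\varepsilon^{\lfloor1/\varepsilon\rfloor}z$ lie in $[-1/2,2]$. These powers of $K_\varepsilon$ tend to $\exp(-S_0^{-1})$, whose off-diagonal entry is $(e^{-2/3}-e^{-2})/2\ne0$. Hence the sets $\Omega$ are uniformly bounded for small $\varepsilon$.

From $\mathbb MU=\mathbb M\widehat U=K_\varepsilon\mathbb MU$ we get $\mathbb MU=0$, so both values of $a$ occur. Thus $\Omega$ is a possibly degenerate trapezoid
$$-1/2\le a\le2,\qquad l(a)\le b\le u(a),$$
where $l$ and $u$ are affine with uniformly bounded coefficients. Its corners belong to the support of $U$.

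Let $f,g$ be any two of the functions $a+1/2$, $2-a$, $b-l(a)$, $u(a)-b$. They are nonnegative on $\Omega$, so $\mathbb M(f(\widehat U)g(\widehat U)\mid U)\ge0$. By (5) and continuity,
$$f(K_\varepsilon z)g(K_\varepsilon z)+\varepsilon\langle K_\varepsilon\nabla f,K_\varepsilon\nabla g\rangle\ge0$$
at every point $z$ of the support. We have $K_\varepsilon=\mathbf 1-\varepsilon S_0^{-1}+O(\varepsilon^2)$. So at a corner $z$ with $f(z)=0$,
$$g(z)\langle\nabla f,S_0^{-1}z\rangle\le\langle\nabla f,\nabla g\rangle+O(\varepsilon),\qquad S_0^{-1}z=\tfrac43\bigl(a-\tfrac b2,\ b-\tfrac a2\bigr).\tag{7}$$

Take $f=u(a)-b$. Use $g=2-a$ at the upper right corner and $g=a+1/2$ at the upper left corner. In both cases $g(z)=0$, and (7) gives $u'\le O(\varepsilon)$ and $-u'\le O(\varepsilon)$. The lower corners give $l'=O(\varepsilon)$ in the same way. Along a subsequence, therefore, $u$ and $l$ tend to constants $b_+\ge b_-$.

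Now pass to the limit in (7) three times.

- At the upper right corner take $f=2-a$, $g=a+1/2$. This gives $\frac53(4-b_+)\ge1$, so $b_+\le17/5$.
- At the lower left corner take $f=a+1/2$, $g=2-a$. This gives $\frac53(1+b_-)\ge1$, so $b_-\ge-2/5$.
- At the lower left corner take $f=b-l(a)$, $g=u(a)-b$. This gives $\frac43(b_+-b_-)(-b_--\frac14)\ge1$.

By the first two bounds, the left side of the last inequality is at most $\frac43\cdot\frac{19}5\cdot\frac3{20}=\frac{19}{25}$. This is a contradiction. ∎

The two lines in Lemma 2 are not symmetric about the origin. A third coordinate, observed almost exactly, produces this asymmetry inside a symmetric problem.

**Lemma 3.** *There are positive definite $3\times3$ matrices $S,C,Q$, with $SC=CS$ and $\operatorname{tr}QS=1$, such that for $K=S(S+C)^{-1}$ no $(K,KCK)$-pair satisfies $Q(U)=1$ almost surely.*

*Proof.* Fix an $\varepsilon$ for which the conclusion of Lemma 2 holds. Write $v=(s,a,b)$ and $q(v)=a-3s/4$. For $\eta>0$ put
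$$S=1\oplus S_0,\qquad C=\operatorname{diag}(\eta,\varepsilon,\varepsilon),\qquad Q(v)=\frac{q(v)^2+\eta|v|^2}{25/16+3\eta}.$$
Then $SC=CS$, $\operatorname{tr}QS=1$ and $K=(1+\eta)^{-1}\oplus K_\varepsilon$. Suppose that pairs with $Q(U)=1$ exist for a sequence $\eta\to0$.

By (6), the functionals $q$, $q\circ K$, $q\circ K^2$ are uniformly bounded on the sets $\Omega$. The limit matrix $1\oplus K_\varepsilon$ has three distinct eigenvalues, with eigenvectors $(1,0,0)$ and $(0,1,\pm1)$. The functional $q$ vanishes on none of them, so the three functionals are linearly independent in the limit. Hence the pairs are uniformly bounded for small $\eta$.

Pass to a limit in distribution. The relations (5) are preserved, as one sees by testing them against continuous functions. We obtain a $(1\oplus K_\varepsilon,\,0\oplus\varepsilon K_\varepsilon^2)$-pair
$$U=(\sigma,Z),\qquad\widehat U=(\widehat\sigma,\widehat Z),\qquad (Z_1-3\sigma/4)^2=25/16.\tag{8}$$
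Given $U$, the variable $\widehat\sigma$ has mean $\sigma$ and variance zero. So $\widehat\sigma=\sigma$, and $\sigma$ is a function both of $U$ and of $\widehat U$.

It follows that $\mathbb M(Z\mid\sigma)=\mathbb M(\widehat Z\mid\sigma)=K_\varepsilon\mathbb M(Z\mid\sigma)$, whence $\mathbb M(Z\mid\sigma)=0$. Similarly, for $\Sigma=\mathbb M(ZZ^T\mid\sigma)$,
$$K_\varepsilon\Sigma K_\varepsilon+\varepsilon K_\varepsilon^2=\mathbb M(\widehat Z\widehat Z^T\mid\sigma)=\mathbb M(\widehat ZZ^T\mid\sigma)=K_\varepsilon\Sigma.$$
Thus $\Sigma=\varepsilon K_\varepsilon(\mathbf 1-K_\varepsilon)^{-1}=S_0$.

Conditioning the last equality in (8) on $\sigma$ now gives $1+9\sigma^2/16=25/16$, so $\sigma=\pm1$. Therefore $(\sigma Z,\sigma\widehat Z)$ is a $(K_\varepsilon,\varepsilon K_\varepsilon^2)$-pair. By (8), $\sigma Z_1=3/4\pm5/4\in\{-1/2,2\}$. This contradicts Lemma 2. ∎

*Proof of Theorem 2.* **1. The problem.** Take $S,C,Q,K$ from Lemma 3. The matrix $K$ is symmetric, with eigenvalues in $(0,1)$. Put
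$$B=Q^{1/2}(\mathbf 1-K)^{-1},\qquad G=KB^TBK.$$

Both $Q$ and $G$ are interior points of the cone of positive semidefinite matrices. Hence they are interior to a cone generated by finitely many nonzero matrices $a_ja_j^T$, $j=1,\dots,n$. These matrices span the space of symmetric matrices, and we normalize them by $C(a_j)=1$. An interior point of such a cone is a combination of all the generators with positive coefficients, so
$$Q=\sum_j\nu_ja_ja_j^T,\qquad G=\sum_jw_ja_ja_j^T,\qquad\nu_j,w_j>0.$$

Let $\|x\|_\nu^2=\sum_j\nu_jx_j^2$ and $\|x\|_w^2=\sum_jw_jx_j^2$. Define $J\colon\mathbb R^3\to\mathbb R^n$ by $(Jv)_j=\langle a_j,v\rangle$. Then $\|Jv\|_\nu^2=Q(v)$ and $\|Jv\|_w^2=G(v)$. Define $P_\nu,P_w\colon\mathbb R^n\to\mathbb R^3$ so that $JP_\nu$ and $JP_w$ are the orthogonal projections onto $J\mathbb R^3$ in these two norms.

For (a) we take the weights $\nu_j$ and the operator
$$\Lambda=B\bigl((\mathbf 1-K)P_\nu+KP_w\bigr).$$
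Since $\Lambda J=B$, its rank is three. Put
$$R_0=1+\sum_jw_j=1+\operatorname{tr}GC.$$

**2. Linear methods.** Choose common eigenvectors $v_1,v_2,v_3$ of $S$ and $C$ such that
$$S=\sum_iv_iv_i^T,\qquad C=\sum_ic_iv_iv_i^T.$$
Then $Kv_i=v_i/(1+c_i)$. The system $(Jv_i,c_i)$ is feasible in (1), because $\sum_iQ(v_i)=1$ and $\sum_ic_i\langle a_j,v_i\rangle^2=C(a_j)=1$. Its value is
$$\sum_i\frac{c_i}{1+c_i}|Bv_i|^2=\sum_i\bigl(Q(v_i)+c_iG(v_i)\bigr)=R_0.\tag{9}$$
So $E^2_{\rm lin}\ge R_0$ by (2).

For $x\in W$ and an admissible $\xi$, put
$$z=(\mathbf 1-K)P_\nu x+KP_wx,\qquad m=KP_w(x+\xi).$$
Then $\Lambda x=Bz$, and $m$ is a linear function of the observation. We have $\mathbb M|B(z-m)|^2=Q(P_\nu x)+\mathbb MG(P_w\xi)$. By the Pythagorean theorem,
$$\begin{aligned}R_0-\mathbb M|B(z-m)|^2={}&(1-\|x\|_\nu^2)+\|x-JP_\nu x\|_\nu^2\\&+\sum_jw_j(1-\mathbb D\xi_j)+\mathbb M\|\xi-JP_w\xi\|_w^2.\end{aligned}\tag{10}$$
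All four terms are nonnegative. Hence $E^2_{\rm lin}=R_0$.

**3. Nonlinear methods.** Suppose that $E^2=R_0$. Let $\Pi$ be the nearest point map, in the norm $|B\cdot|$, onto a closed ball containing all possible values of $z$. Put $g_0(m)=\Pi m-m$. Let $g_1,g_2,\dots$ be dense in the space $C_0(\mathbb R^3;\mathbb R^3)$ of continuous maps vanishing at infinity, and let
$$\mathcal G_N=\operatorname{conv}\{g_0,\pm g_1,\dots,\pm g_N\}.$$

Each method $B(m+g(m))$ with $g\in\mathcal G_N$ has squared error at least $R_0$. By the minimax theorem there is a finite mixture of pairs $(x,\xi)$, with $x\in W$ and $\xi$ admissible, such that
$$\mathbb M|B(z-m-g(m))|^2\ge R_0-1/N\qquad\text{for all }g\in\mathcal G_N.\tag{11}$$
From here on $\mathbb M$ includes averaging over the index $\iota$ of the mixture. Let $N\to\infty$. We draw three conclusions from (11).

First take $g=0$. The average of each term on the right of (10) tends to zero. Since $x$ is bounded and $P_wJ=\mathbf 1$, the first two terms give
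$$P_wx-z\to0,\qquad Q(z)\to1\qquad\text{in }L_2.\tag{12}$$
The other two terms and the Cauchy–Schwarz inequality give $\mathbb M(\langle a_j,P_w\xi\rangle^2\mid\iota)\to1=C(a_j)$ in $L_1$ for each $j$. The matrices $a_ja_j^T$ span the symmetric matrices, so $\operatorname{Cov}(P_w\xi\mid\iota)\to C$ in $L_1$. Thus
$$\mathbb M(m\mid\iota)=KP_wx,\qquad\operatorname{Cov}(m\mid\iota)\to KCK\quad\text{in }L_1.\tag{13}$$

Next take $g=g_0$. The nearest point map satisfies
$$|B(z-\Pi m)|^2\le|B(z-m)|^2-|Bg_0(m)|^2.$$
By (10) and (11), $\mathbb M|Bg_0(m)|^2\le1/N$. Since $\Pi m$ is bounded, the variables $|m|^2$ are uniformly integrable.

Finally take $g=\theta g_j$ with $j\le N$ and $\theta=\pm N^{-1/2}$. Expanding the square in (11) and using (10), we get
$$2\theta\,\mathbb M\langle B(z-m),Bg_j(m)\rangle\le\theta^2\sup|Bg_j|^2+1/N.$$
So for every fixed $j\ge1$,
$$\mathbb M\langle B(z-m),Bg_j(m)\rangle\to0.\tag{14}$$

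Along a subsequence, $(z,m)$ converges in distribution to some $(U,\widehat U)$. By (12), $Q(U)=1$. The vector $z$ is a function of $\iota$, so (13) can be tested against bounded continuous functions of $z$. Together with (12) and uniform integrability, this gives
$$\mathbb M(\widehat U\mid U)=KU,\qquad\operatorname{Cov}(\widehat U\mid U)=KCK.$$
Since the $g_j$ are dense and $B$ is invertible, (14) gives $\mathbb M(U\mid\widehat U)=\widehat U$. This contradicts Lemma 3 and proves (a).

For (b), consider the recovery of $Bv$ on $\{Q(v)\le1\}$ from $v+\zeta$, where $\mathbb M\zeta=0$ and $\operatorname{Cov}\zeta\le C$. The system $(v_i,c_i)$ is feasible, so $E^2_{\rm lin}\ge R_0$ by (2) and (9). On the other hand, $Jv$ belongs to the class in (a), the error $J\zeta$ is admissible there, and $\Lambda Jv=Bv$. A method for (a) with squared error below $R_0$, applied to $J(v+\zeta)$, therefore gives $E^2<R_0$. ∎

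By Theorem 1, no such example of rank three exists over $\mathbb C$. We do not know whether one exists in a higher complex rank.

## 4. Recovery of operators of finite rank from random functions

We now take the class and the information from [10]. Let $\nu$ be continuous and positive almost everywhere on $\mathbb R$, and let
$$W=\Bigl\{x\in L_2(\mathbb R):\int_{\mathbb R}\nu(t)|x(t)|^2\,dt\le1\Bigr\}.$$
We observe a jointly measurable random function $y\in L_2(\mathbb R)$ with $\mathbb My(t)=x(t)$ and $\mathbb Dy(t)\le\delta^2$ almost everywhere. In place of a multiplication operator we recover
$$\Lambda x=\int_{\mathbb R}\nu(t)h(t)x(t)\,dt,\qquad h\colon\mathbb R\to\mathbb K^r,\qquad\|h\|_\nu^2=\int_{\mathbb R}\nu|h|^2\,dt<\infty.$$
The quantities $E$ and $E_{\rm lin}$ are defined as before.

**Theorem 3.** *(a) Let $r\le2$ in the real case, or $r\le3$ in the complex case. Then for every such $h$ and every $\delta>0$,*
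$$E^2=E_{\rm lin}^2=\sup\sum_{j=1}^r\frac{c_j}{1+c_j}|\Lambda u_j|^2.$$
*The supremum is over $c_j\ge0$ and $u_j\in L_2(\mathbb R)$ such that*
$$\sum_{j=1}^r\int_{\mathbb R}\nu|u_j|^2\,dt\le1,\qquad\sum_{j=1}^rc_j|u_j(t)|^2\le\delta^2\quad\text{almost everywhere}.$$

*(b) In the real case, if $\int_{\mathbb R}\nu\,dt=\infty$, then for every $\delta>0$ there is a step function $h\colon\mathbb R\to\mathbb R^3$ for which $E<E_{\rm lin}$.*

*Proof.* Suppose first that $h$ is constant on each of the disjoint bounded intervals $\Delta_1,\dots,\Delta_n$ and vanishes elsewhere. Put
$$\nu_i=\int_{\Delta_i}\nu\,dt,\qquad(Px)_i=\frac1{\nu_i}\int_{\Delta_i}\nu x\,dt,\qquad P'v=\sum_iv_i\chi_{\Delta_i}.$$
Then $\Lambda=\Lambda P'P$. Consider the finite problem of recovering $\Lambda P'$ on the ellipsoid $\sum_i\nu_i|v_i|^2\le1$ from coordinates measured with variances at most $\delta^2$.

By Jensen's inequality, $P$ maps elements of $W$, admissible observations and feasible systems to those of the finite problem. The map $P'$ does the same in the opposite direction. Both maps are bounded and linear. Hence the two problems have the same $E$, the same $E_{\rm lin}$ and the same supremum, and (a) follows for step functions from Theorem 1.

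Replacing $h$ by $h'$ changes each of $E$, $E_{\rm lin}$ and the square root of the supremum by at most $\|h-h'\|_\nu$. Step functions are dense in this norm, so (a) holds in general.

For (b), rescale the problem in Theorem 2(a) so that the variance bound is $\delta^2$. Since $\int\nu\,dt=\infty$, its weights are the integrals of $\nu$ over suitable disjoint bounded intervals. Choose the values of $h$ on these intervals so that $\Lambda P'$ is the operator of that problem. ∎

For example, take the Sobolev class of complex functions $f$ with $\int(1+|t|^{2s})|Ff(t)|^2\,dt\le1$. Suppose that the Fourier transform $Ff$ is observed with random errors as above. By Theorem 3(a), linear methods are optimal for the joint recovery of any three values $f^{(k_j)}(\tau_j)$ with $k_j<s-1/2$.

## 5. Recovery of parameters in the linear model

Consider the real model
$$y=I\theta+\xi,\qquad\theta\in\mathbb R^p,\quad Q(\theta)\le1,\qquad\mathbb M\xi=0,\quad\operatorname{Cov}\xi=\delta^2\mathbf 1.$$
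Here $I$ is any $n\times p$ matrix, $Q$ is positive definite, $\delta>0$, and the law of $\xi$ is otherwise unknown. The Kuks–Olman estimator of $\Lambda\theta$ minimizes the maximal mean square error among linear estimators.

**Theorem 4.** *If $\operatorname{rank}\Lambda\le2$, then for all $n,p,I,Q,\delta$ the Kuks–Olman estimator is minimax among all estimators, the maximum being taken over $\theta$ and the law of $\xi$. There is a model with $n=p=\operatorname{rank}\Lambda=3$ in which it is not minimax.*

*Proof.* The error of a linear method is the same under the conditions $\operatorname{Cov}\xi=\delta^2\mathbf 1$ and $\operatorname{Cov}\xi\le\delta^2\mathbf 1$. Apply Theorem 1 to the second condition. The error used to prove (3) has the same conditional covariance $\Sigma\le\delta^2\mathbf 1$ for all values of $U$. Add to it a centred vector, independent of $(U,V)$, with covariance $\delta^2\mathbf 1-\Sigma$. This vector carries no information about $U$, so (3) remains valid, and the covariance is now exactly $\delta^2\mathbf 1$. This proves the first statement.

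For the second, multiply the observation in Theorem 2(b) by $\delta C^{-1/2}$. Restricting the errors to those with covariance exactly $\delta^2\mathbf 1$ preserves $E_{\rm lin}$ and does not increase $E$. ∎
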